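# Over-Relaxed Steps and Nonstationary Accumulation Points in a Modified Spectral FR Conjugate Gradient Method Without Line Search

Claude

*Autonomous unpublished manuscript*

**Abstract:** The modified spectral FR method without line search is known to satisfy $\liminf\|g_k\|=0$. We study how far this can be improved for $C^2$ functions with bounded level sets. Each step is $\delta\in(0,2)$ times the minimizing step of a quadratic upper model, whose matrices are bounded and uniformly positive definite. In three variables, each nondegenerate saddle point of index one has an explicit threshold $\delta^*\in(1,2]$. If all stationary points are nondegenerate and $\delta$ is below every threshold, the iterates converge. Among the functions with a threshold below $\delta$, an open and dense set admits a starting point and matrices for which the iterates have a nonstationary accumulation point. In any dimension, $\delta\le1$ gives convergence when the stationary points are nondegenerate. The constant 1 is best possible in three or more variables.

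**Key words:** Unconstrained optimization; conjugate gradient method; fixed step length; saddle point; counterexample

## 1 Introduction

Consider the problem of minimizing a smooth function $f:\mathbb R^n\to\mathbb R$ with gradient $g$. Conjugate gradient methods compute
$$x_{k+1}=x_k+\alpha_kd_k. \tag{1}$$
Al-Baali [2] proved that the Fletcher–Reeves (FR) method [1] satisfies $\liminf\|g_k\|=0$ under a strong Wolfe line search. Dai and Yuan [3] obtained the same conclusion for their method under the standard Wolfe conditions. Zhang, Zhou and Li [4] introduced the spectral FR direction
$$d_0=-g_0,\qquad d_k=-\theta_kg_k+\frac{\|g_k\|^2}{\|g_{k-1}\|^2}d_{k-1},\qquad \theta_k=\frac{d_{k-1}^T(g_k-g_{k-1})}{\|g_{k-1}\|^2}. \tag{2}$$

Sun and Zhang [5] replaced the line search by the formula
$$\alpha_k=-\delta\,\frac{g_k^Td_k}{d_k^TQ_kd_k},\qquad \nu_{\min}I\preceq Q_k\preceq\nu_{\max}I,\quad\nu_{\min}>0. \tag{3}$$
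Du and Chen [6] proved $\liminf\|g_k\|=0$ for (1)–(3) when $\delta\mu/\nu_{\min}<1$, where $\mu$ is a Lipschitz constant of $g$. For related methods, Labat and Idier [7] let $Q_k$ define a quadratic upper model of $f$ and allowed $0<\delta<2$. We use this normalization. Multiplying both $Q_k$ and $\delta$ by $\mu/\nu_{\min}$ puts the setting of [6] in this form, with $\delta<1$.

These theorems do not exclude nonstationary accumulation points. The standard results on convergence of the whole sequence [8] use an angle-type condition, whereas FR directions can become almost orthogonal to the gradient [9]. Nonconvergence examples are known for the Polak–Ribière method [10] and for quasi-Newton methods [11–13], and the objective in [11] is a polynomial. In those examples the objective is fitted to a prescribed sequence of iterates.

We show that for (1)–(3) in three variables, no such fitting is needed once $\delta$ passes a threshold. Suppose the Hessian at a saddle point has one negative eigenvalue and two positive eigenvalues $\lambda_1\le\lambda_2$. Put $\kappa=\lambda_2/\lambda_1$, $M(\phi)=\cos^2\phi+\kappa\sin^2\phi$, and
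$$\delta^*(\kappa)=\frac{\int_0^{2\pi}\sqrt M\,d\phi}{\int_0^{2\pi}\left(1-\frac{\kappa}{2M^2}\right)_+\sqrt M\,d\phi}. \tag{4}$$
We will see that $\delta^*=2$ for $\kappa\le2$, that $1<\delta^*<2$ for $\kappa>2$, and that $\delta^*\to1$ as $\kappa\to\infty$.

Section 2 gives the algorithm and the basic lemmas. Section 3 proves convergence below the thresholds, for nondegenerate stationary points. Section 4 proves that above a threshold, an open and dense set of objectives has nonconvergent runs. Section 5 discusses the scope of these results.

## 2 Algorithm and lemmas

**Assumption**

(i) $f\in C^2(\mathbb R^n)$, and $\mathcal L=\{x: f(x)\le f(x_0)\}$ is bounded.

(ii) The matrices $Q_k$ satisfy the bounds in (3), and $0<\delta<2$.

(iii) $f(x_{k+1})\le f(x_k)+\alpha_kg_k^Td_k+\frac12\alpha_k^2d_k^TQ_kd_k$ for all $k$.

The algorithm is as follows.

**Step 0.** Choose $x_0$ and put $k=0$.

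**Step 1.** Stop if $g_k=0$. Otherwise form $d_k$ by (2).

**Step 2.** Obtain $x_{k+1}$ from (1) and (3), increase $k$ by one, and return to Step 1.

We consider only infinite runs. Put
$$u_k=\frac{d_k}{\|g_k\|^2},\quad U_k=\|u_k\|,\quad v_k=\frac{u_k}{U_k},\quad \tau_k=\frac{\delta}{v_k^TQ_kv_k},\quad s_k=\frac{\tau_k}{U_k}.$$
A *state* is a pair $(x_k,u_k)$, and the *polygon* is the broken line through the iterates. We often omit $k$, mark the next value by $+$, and write $\Delta$ for the increment in one step. The letters $c,C$ denote positive constants that may change from line to line. Note that $c\le\tau_k\le C$.

The first lemma restates the arguments of [3, 4, 6].

**Lemma 1** *We have $g^Tu=-1$ and, with $\theta=(g^+-g)^Tu$,*
$$x^+=x+sv,\qquad u^+=u-\theta\frac{g^+}{\|g^+\|^2},\qquad \Delta(U^2)=\frac{\theta(2-\theta)}{\|g^+\|^2}. \tag{5}$$
*Under the Assumption,*
$$\Delta f\le-(1-\delta/2)\,s/U, \tag{6}$$
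*$s_k\to0$, and $\liminf\|g_k\|=0$.*

**Proof.** Dividing (2) by $\|g_k\|^2$ gives the formula for $u^+$. Induction gives $g^Tu=-1$, and the rest of (5) follows. Inequality (6) is (iii), and it implies $\sum U_k^{-2}<\infty$. If $\|g_k\|$ were bounded away from zero, (5) would give $U_k^2\le C(k+1)$, a contradiction. ∎

At a state with $f>0$, write $H=\nabla^2f(x)$ and
$$E=fU,\qquad \varepsilon=\frac1{U\sqrt f}=\frac{\sqrt f}{E},\qquad \ell=\frac{v^THv}{\|g\|^2},\qquad \omega=f\ell.$$
The quantity $E$ measures how far the polygon can travel before $f$ drops by a fixed factor.

**Lemma 2** *Consider states with $x$ in a bounded set and $0<f\le C\|g\|^2$. As $\varepsilon\to0$,*
$$\theta=\tau v^THv+o(1),\qquad \Delta f=-\frac sU\Big(1-\frac\theta2+o(1)\Big), \tag{7}$$
$$\Delta v=-s\ell g+o(s/\|g\|),\qquad \Delta E=s\Big[\Big(1-\frac\theta2\Big)(\omega-1)+o(1)\Big]. \tag{8}$$
*Each factor $o(1)$ is at most a constant times the sum of $\varepsilon$ and the oscillation of $\nabla^2f$ along the step. Moreover $f^+>0$, and*
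$$|\Delta E|\le Cs,\qquad |\Delta\sqrt f|\le C\varepsilon s,\qquad |\Delta\log f|\le Cs/E. \tag{9}$$

**Proof.** We have $s=\tau\varepsilon\sqrt f\le C\varepsilon\|g\|$, so $g^+=g+O(\varepsilon\|g\|)$. Taylor's formula gives (7), and hence $f^+/f=1+O(\varepsilon^2)$. Since $\theta/U=s(v^THv+o(1))$, (5) gives
$$u^+/U=v-s\ell g+o(s/\|g\|),\qquad \Delta U=s\big[(1-\theta/2)\ell+o(\|g\|^{-2})\big].$$
In particular $\Delta U/U=O(\varepsilon s/\|g\|)$, which proves the first part of (8). The second part follows from $\Delta E=f^+\Delta U+U\Delta f$. The bounds (9) follow from (7) and (8). ∎

Unit-speed geodesics of a level surface satisfy $\dot x=v$, $\dot v=-\ell g$. Thus, for small $\varepsilon$, the algorithm is an Euler scheme for these geodesics.

We next examine a neighborhood of a stationary point. Let $A$ be symmetric and nonsingular, and suppose that
$$f(0)=0,\qquad g(0)=0,\qquad \|\nabla^2f-A\|\le\gamma\ \text{ on }2B, \tag{10}$$
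where $B$ is a ball centered at the origin and $\gamma$ is small. On $B$ we have $\|g\|\asymp\|x\|$ and $f\le C\|x\|^2$. So Lemma 2 applies to the states in $B$ with $f>0$. In this setting, $o(1)$ tends to zero with $\varepsilon+\gamma$, uniformly in $f$.

Put $e=x/\|x\|$. Since $f>0$ and $g^Tv=-1/U$, the pair $(e,v)$ is within $o(1)$ of the compact set
$$K=\{(e,v):\ \|e\|=\|v\|=1,\ e^TAe\ge0,\ v^TAe=0\}.$$
Also $\omega=\omega_A+o(1)$, where
$$\omega_A(e,v)=\frac{(e^TAe)(v^TAv)}{2\|Ae\|^2}.$$
Let $\Pi$ be the orthogonal projection onto the negative eigenspace of $A$. Define
$$\rho=\|\Pi e\|^2+\|\Pi v\|^2,\qquad K_0=K\cap\{\rho=0\}.$$

A *corrector* is a function $\Psi(x,v)$ that is $C^1$ for $x\ne0$ and positively homogeneous of degree one in $x$. Put
$$\dot\Psi=v^T\nabla_x\Psi-\frac{v^TAv}{\|Ax\|^2}(Ax)^T\nabla_v\Psi.$$
This depends only on $(e,v)$. For example, $\Psi=v^Tx/2$ has $\dot\Psi=\frac12-\omega_A$.

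Suppose $n=3$ and $A$ has index one, that is, exactly one negative eigenvalue. Then $K_0$ consists of two circles. They represent the ellipse $x^TAx=2$ in the positive eigenspace, with its two orientations. Along this ellipse, $\dot\Psi$ is the arclength derivative of $\Psi$. Writing $\langle\cdot\rangle$ for the arclength mean, we get $\langle\omega_A\rangle=\frac12$.

Parametrize the ellipse by $(\sqrt{2/\lambda_1}\cos\phi,\sqrt{2/\lambda_2}\sin\phi)$. Then arclength is proportional to $\sqrt M\,d\phi$, and $\omega_A=\kappa/(2M^2)$. Hence
$$1/\delta^*=\langle(1-\omega_A)_+\rangle. \tag{11}$$
The maximum of $\omega_A$ is $\kappa/2$, and $\omega_A\to0$ for almost every $\phi$ as $\kappa\to\infty$. This gives the properties of $\delta^*$ stated after (4).

**Lemma 3** *In the setting (10), write $A=A_+-A_-$ for the decomposition into positive and negative parts.*

*(a) Every corrector satisfies $\Delta\Psi=s(\dot\Psi+o(1))$.*

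*(b) The corrector $Z=v^TA_-x$ satisfies $\dot Z\ge c\rho$ on $K$.*

*(c) Let $w$ be continuous on $K$. If $w<0$ on $K_0$, then some corrector satisfies $w+\dot\Psi<0$ on $K$. If $n=3$ and $A$ has index one, it suffices that $\langle w\rangle<0$ on both circles of $K_0$.*

**Proof.** (a) In one step, $x$ changes by $O(\varepsilon\|x\|)$ and $v$ by $O(\varepsilon)$. Apply the mean value theorem, (8) and homogeneity.

(b) Direct calculation gives
$$\dot Z=\frac{(v^TA_-v)\|A_+e\|^2+(v^TA_+v)\|A_-e\|^2}{\|Ae\|^2}.$$
On $K$ we have $\|A_+e\|\ge c$. Therefore
$$\dot Z\ge c\big(\|\Pi v\|^2+(1-\|\Pi v\|^2)\|\Pi e\|^2\big)\ge c\rho/2.$$

(c) If $w<0$ on $K_0$, then by (b) and compactness a large negative multiple of $Z$ will do. In the second case, $\langle w\rangle-w$ has a periodic $C^1$ primitive along each oriented ellipse. Divide these primitives by $\|x\|$ and extend the result from $K_0$ to a $C^1$ function $\psi(e,v)$. The corrector $\Psi_0=\|x\|\psi$ satisfies $w+\dot\Psi_0=\langle w\rangle<0$ on $K_0$. Now apply the first case to $w+\dot\Psi_0$. ∎

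## 3 Convergence analysis for the algorithm

**Theorem 4** *Let the Assumption hold, and let every stationary point in $\mathcal L$ be nondegenerate. Suppose that one of the following holds:*

*(a) $\delta\le1$;*

*(b) $\nabla^2f\preceq\nu_{\min}I$ at every stationary point in $\mathcal L$;*

*(c) $n\le2$;*

*(d) $n=3$, and $\delta<\delta^*(\kappa)$ at every saddle point of index one in $\mathcal L$.*

*Then $x_k$ converges to a stationary point.*

**Proof.** Subtract a constant so that $f_k\downarrow0$. The level $f=0$ contains finitely many stationary points, and their nondegeneracy gives $f_k\le C\|g_k\|^2$ for large $k$.

Suppose a local minimizer is an accumulation point. Since $s_k\to0$ and $f_k\to0$, the iterates eventually cannot cross any given small annulus around it, so they converge to it. We may therefore assume that the iterates stay away from the local minimizers. We show that $\sum s_k<\infty$.

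*A local inequality.* Move one of the other stationary points with $f=0$ to the origin, and let $A$ be its Hessian. By (6) and (7), $\theta\le\delta+o(1)$. Thus $\theta$ is within $o(1)$ of the interval with endpoints $0$ and
$$\bar\theta=\min\{\delta,\ \delta\,v^TAv/\nu_{\min}\}.$$
By (8) and Lemma 3(a),
$$\Delta(E+v^Tx/2)\le s(w+o(1)),\qquad w=\tfrac12\big([\bar\theta(1-\omega_A)]_+-1\big).$$
On $K_0$, both $\bar\theta$ and $\omega_A$ are positive. We check the hypothesis of Lemma 3(c) in each case.

- In case (a), $\bar\theta(1-\omega_A)<1$ on $K_0$.
- In case (b), $\|Ae\|^2\le\nu_{\min}e^TAe$ on $K_0$. Hence $\omega_A\ge\bar\theta/(2\delta)$ and $\bar\theta(1-\omega_A)\le\delta/2<1$.
- If $A$ has at most one positive eigenvalue, $K_0$ is empty. This settles (c), and leaves only index one in (d). There (11) gives $\langle w\rangle\le\frac12(\delta/\delta^*-1)<0$.

So there are a corrector $\Psi$ and a ball $B$ such that $\Delta(E+\Psi)\le-cs$ in $B$ for small $\varepsilon$. Also, by (8), $\Delta E\le-cs$ at every state with small $\varepsilon$ and $\omega\le\frac12$.

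*A global inequality.* Let $\zeta$ be a smooth cutoff, supported in $B$ and equal to 1 near the origin. Let $T$ be a smooth function such that $T'$ has compact support, $0\le T'\le1$, and $T'=1$ on $[-R,R]$. Put
$$\tilde\Psi=\zeta\sqrt f\;T(\Psi/\sqrt f),\qquad \chi=\zeta\,T'(\Psi/\sqrt f)\in[0,1].$$
Do this in disjoint balls around all the stationary points considered, and set $\tilde\Psi=\chi=0$ elsewhere. Then $|\tilde\Psi|\le C\sqrt f$. By (9) and $|\Delta\Psi|\le Cs$,
$$\Delta(E+\tilde\Psi)=\chi\,\Delta(E+\Psi)+(1-\chi)\,\Delta E+O\big((\varepsilon+\sqrt f)s\big).$$
For large $k$, the inequality $\chi<1$ implies $\|g\|\ge cR\sqrt f$. Fix $R$ so large that this gives $\omega\le\frac12$. Then there is $\varepsilon_0>0$ such that, for large $k$,
$$\Delta(E+\tilde\Psi)\le-cs\qquad\text{whenever }\varepsilon\le\varepsilon_0. \tag{12}$$

*Summation.* Let $k$ be a large index with $\varepsilon_k>\varepsilon_0$. By (6),
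$$\sqrt{f_k}-\sqrt{f_{k+1}}\ge c\,\varepsilon_0s_k,$$
so these steps have finite total length. For such $k$, (5) gives $E_{k+1}\le C\sqrt{f_k}$, and $\sqrt{f_k}=s_k/(\tau_k\varepsilon_k)\le Cs_k$. By (12), the block of steps with $\varepsilon\le\varepsilon_0$ that follows step $k$ has length at most
$$C\big(E_{k+1}+\sqrt{f_{k+1}}\big)\le Cs_k.$$
An initial block of this kind also has finite length, by (12). Hence $\sum s_k<\infty$, and the limit of $x_k$ is stationary by Lemma 1. ∎

## 4 Nonconvergence analysis for the algorithm

In this section $n=3$, $x=(p,q,z)$, and $A=\operatorname{diag}(\lambda_1,\lambda_2,-\lambda_3)$ with $0<\lambda_1\le\lambda_2$ and $\lambda_3>0$. We assume $\delta^*(\lambda_2/\lambda_1)<\delta<2$. In particular, $\delta>1$ and $\lambda_2>\lambda_1$. The *angle* of a point is the polar angle of $(p,q)$.

The idea is as follows. Level surfaces just above the saddle have a narrow neck, and $E$ grows while the polygon winds around it. An excursion along a geodesic loop uses only a bounded amount of $E$. We will select a run that alternates between these two motions forever.

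The first lemma supplies the loop. It uses Rotman's theorem [14]: *every point of a closed connected Riemannian $m$-manifold of diameter $D$ is the base point of a nonconstant geodesic loop of length at most $2mD$.* The perturbation in the proof is of the kind used for bumpy metrics [15].

**Lemma 5** *Let $\hat f\in C^2(\mathbb R^3)$ have bounded level sets, with $\hat f(0)=0$, $\nabla\hat f(0)=0$ and $\nabla^2\hat f(0)=A$. There are functions $F$, arbitrarily close to $\hat f$ in the $C^2$ norm, with the following properties.*

*(a) $F=\frac12x^TAx$ near the origin, $F$ is $C^\infty$ near $\{F=0\}$, and the origin is the only stationary point on this set.*

*(b) Each half of the cone $x^TAx=0$ has a generator whose continuation as a geodesic of $\Sigma=\{F=0\}\setminus\{0\}$ returns to the origin. The continuation of a nearby generator, with angle $\varphi$, passes the origin at a signed distance $m(\varphi)$. The function $m$ has a simple zero at the returning generator.*

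The cone is flat, and $m$ is measured after unrolling it, so that geodesics become straight lines.

**Proof.** Replace $\hat f$ by its Taylor polynomial in a small ball, using a cutoff, and then smooth it on a large compact set. Both changes can be made small in $C^2$. Next add $t$ times a cutoff that equals 1 near the origin and is supported where the function is quadratic. By Sard's theorem, we can take $t$ to be a small regular value. Subtracting $t$ gives (a).

Each half-cone has a metric of the form $dr^2+r^2d\vartheta^2$. Add one point to each of the two ends of $\Sigma$. For $r<r_1$, replace the metric by a smooth rotationally symmetric cap $dr^2+a(r)^2d\vartheta^2$. The geodesics from the center of a cap are still the generators. The components of the resulting closed surface have bounded diameter as $r_1\to0$.

Take Rotman's loop at the center of the upper cap, and stop it when it first re-enters either cap. This gives a generator whose continuation in $\Sigma$ comes back within $r_1$ of the origin after a bounded length. Let $r_1\to0$. By compactness and continuous dependence, some generator continues to a geodesic $\Gamma:(0,t_1)\to\Sigma$ that ends at the origin.

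Varying the generator gives a normal Jacobi field $Y$ along $\Gamma$. It satisfies $\ddot Y+\mathcal KY=0$, where $\mathcal K$ is the Gaussian curvature, and $Y(t)=ct$ near $0$. Since $\mathcal K=0$ near both ends, $m'=\pm Y(t_1)$. It remains to make $Y(t_1)\ne0$.

Suppose $Y(t_1)=0$. A tangential self-contact would make $\Gamma$ periodic or make it reverse along itself, and both are impossible. So $\Gamma$ has finitely many self-intersections. It is not a straight line, so it has a short arc, not met by the rest of $\Gamma$, on which $\dot\Gamma^T\nabla^2F\,\dot\Gamma\ne0$.

Near this arc, take a smooth function $b$ that vanishes on $\Gamma$ and whose gradient there is a unit tangent of $\Sigma$ orthogonal to $\Gamma$. Take a bump function $\zeta\ge0$ supported near an interior point of the arc. Replace $F$ by $F+\lambda\zeta b^2$. The value and gradient along $\Gamma$ are unchanged, so $\Gamma$ is still a geodesic. Along it,
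$$\partial_\lambda\mathcal K=2\zeta\,\dot\Gamma^T\nabla^2F\,\dot\Gamma/\|\nabla F\|^2,$$
which has one sign. Differentiating the Jacobi equation gives, at $\lambda=0$,
$$\dot Y(t_1)\,\partial_\lambda Y(t_1)=\int_0^{t_1}Y^2\,\partial_\lambda\mathcal K\,dt\ne0.$$
Thus $Y(t_1)\ne0$ for small $\lambda\ne0$. A simple zero of $m$ persists under small smooth perturbations away from the origin. So we can now treat the lower half-cone in the same way. ∎

Fix $F$ and a ball $B$ such that $F$ is quadratic on $2B$. Let $f$ be within $\gamma$ of $F$ in the $C^2$ norm on a large closed ball containing $\{F\le1\}$. Assume for now that $f(0)=0$ and $g(0)=0$. We will decrease $\gamma$ finitely many times.

**The step rule.** By (11), there are $\delta'<\delta$ and a continuous function $\Theta:\mathbb R\to(0,\delta')$ such that
$$\langle\Theta(\omega_A)(1-\omega_A)\rangle>1.$$
On $K_0$, the vector $v$ determines $e$ up to sign. So $\tau^0(v)=\Theta(\omega_A)/v^TAv$ is a well-defined function on the horizontal unit circle. Extend it to a positive continuous function on the unit sphere, and put
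$$\tau(x,v)=\min\Big\{\tau^0(v),\ \frac{\delta'}{(v^T\nabla^2F(x)v)_+}\Big\},\qquad Q_k=\frac{\delta}{\tau(x_k,v_k)}\,I. \tag{13}$$
On bounded sets, (ii) holds. Since $\delta'<\delta$, (iii) holds for small $\gamma$ and short steps. All the steps in the next two lemmas are short enough.

In $B$, the function $\tau$ depends only on $v$, and $(1-\frac12\tau v^TAv)(\omega_A-1)$ has positive mean on both circles of $K_0$. Apply Lemma 3(c) to its negative. Together with (8) and Lemma 3(a), (b), this gives a corrector $\Psi$ such that
$$\Delta(E+\Psi)\ge cs,\qquad \Delta(zv_z)\ge s(c\rho-o(1)) \tag{14}$$
for states in $B$ with $f>0$ and small $\varepsilon+\gamma$. Here $v_z$ is the third component of $v$, and $\rho=v_z^2+z^2/\|x\|^2$. At such states we also have
$$\|x\|\asymp\|(p,q)\|\asymp\sqrt f+|z|. \tag{15}$$

Choose a small $\sigma>0$. Then choose $\varepsilon_0$ and $\gamma$ small in terms of $\sigma$. For states in $B$ with $f>0$, we use three terms.

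- A state is *central* if $\rho<\sigma$. By (15), it then satisfies $\|x\|\le C_0\sqrt f$.
- A state is *horizontal* if $|v_z|<\sqrt\sigma$ and $|zv_z|<C_0\sigma\sqrt f$. Central states are horizontal.
- For small $\eta>0$, a state is *$\eta$-good* if $|z|<\eta/2$, $\sqrt f<\varepsilon_0\eta$ and $E>2C_1\eta$. Here $C_1\ge1$ is chosen so that $|\Psi|\le C_1\eta/2$ whenever $|z|\le2\eta$ and $\sqrt f\le\eta$.

All three conditions are open. A *visit* is the part of a run from an $\eta$-good state until the polygon reaches one of the faces $z=\pm\eta$. If it reaches neither, the visit is *trapped*.

**Lemma 6** *Let $S$ be the length travelled since the start of a visit.*

*(a) Throughout the visit, $f>0$ and $E\ge\eta+cS$.*

*(b) A trapped visit has $S\to\infty$, $E\to\infty$, $f\to0$, and infinitely many central states.*

*(c) Once the polygon crosses $|z|=\eta/2$ outwards, $|z|$ increases strictly until it has passed $\eta$.*

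*(d) Between the first and last horizontal states of a visit, the angle moves in one direction, at a rate of at least $c$ per unit length. We call this direction the orientation of the visit. A horizontal state exists if $v_z$ changes sign.*

**Proof.** (a) As long as $E\ge\eta$, we have $\varepsilon=\sqrt f/E<\varepsilon_0$. By (15), the visit stays in $B$. So (14) applies, and (a) follows by induction.

By (8) and (14), every noncentral state of the visit satisfies
$$\Delta(zv_z)\ge cs\rho\ge c\sigma s,\qquad |\Delta v_z|\le Cs\sqrt{\rho/f}, \tag{16}$$
with constants independent of $\sigma$.

(b) The argument of Lemma 1 gives $\liminf\|g_k\|=0$, so $f\to0$. By (9) and (a), this forces $S\to\infty$ and $E\to\infty$. Since $zv_z$ is bounded, (16) shows that central states occur infinitely often.

(c) States with $|z|\ge\eta/4$ are not central. So by (16), $zv_z$ stays positive and increases. By (b), the visit is not trapped.

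(d) If $v_z$ changes sign in a step, then $|v_z|\le Cs/\|x\|\le C\varepsilon$ and $|zv_z|\le C\varepsilon\sqrt f$. So the state is horizontal.

Let $i<j$ be consecutive horizontal indices. The states between them are noncentral, so (16) gives
$$\sum_{i<k<j}s_k\rho_k\le C\sigma\sqrt{f_i}.$$
Their total length is therefore at most $C\sqrt{f_i}$, and $f_k\asymp f_i$ by (9). Since $\sqrt{\rho_k}\le\rho_k/\sqrt\sigma$, the second part of (16) gives $|v_z|\le C\sqrt\sigma$ from $i$ to $j$.

Also $v^TAe=o(1)$. By (15), $v$ is thus within $O(\sqrt\sigma)$ of a unit tangent of the horizontal ellipse $\lambda_1p^2+\lambda_2q^2=\text{const}$ through $x$. A step changes $e$ and $v$ by $O(\varepsilon)$, so $v$ cannot switch between the two unit tangents. The angle moves at a rate of at least $c/\|x\|\ge c$. ∎

Fix $\eta$ so small that each loop of Lemma 5 meets $\{x\in B:|z|\le\eta\}$ only in its two end segments. For each half-cone, choose a short closed arc $I$ of angles such that:

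- $m$ has opposite signs at the two ends of $I$;
- all generators with angle in $I$ continue to geodesics that stay close to the loop until they have come back to $|z|=\eta/4$.

**Lemma 7** *There is $h>0$ with the following property, for small $\gamma$. Suppose the last central state of a visit has $f<h$ and $E>1/h$, and the visit ends at an angle in the arc $I$ of its exit face. Then the polygon follows the corresponding geodesic back to $|z|=\eta/3$, and it begins a new visit while $|z|$ is decreasing.*

*If the exit angle is an endpoint of $I$, the new visit ends on the face through which the polygon came back. The two endpoints give opposite orientations.*

**Proof.** It suffices to prove the assertions along a subsequence of any sequence of such runs with $\gamma\to0$ and $h\to0$.

Start each polygon at its last central state, which tends to the origin. By (16), after length $t$ we have $|z|\ge zv_z\ge c\sigma t-o(1)$, until the visit ends. So these pieces have bounded length. A subsequence converges uniformly to a curve on the cone that starts at the origin and avoids it afterwards.

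Away from the origin, (5) and (8) form an Euler scheme, with local error $o(s)$, for the geodesic equation of $\Sigma$. This remains valid over any bounded length, because (9) keeps $E$ large, so that $f>0$ and $\varepsilon\to0$. By Gronwall's inequality, positions and directions converge to those of a geodesic, for as long as that geodesic avoids the origin.

A geodesic of the cone that issues from the origin is a generator, and here its angle lies in $I$. So the polygons come back as claimed. On their return $f\to0$ and $E\to\infty$, so their states with $|z|<\eta/2$ are $\eta$-good.

At an endpoint of $I$ we have $m\ne0$. The returning geodesic is then a straight line in the unrolled cone that misses the apex. It leaves along the same half-cone, and the sign of $m$ determines its direction of rotation. The convergence above now gives the last two assertions. ∎

The algorithm starts with $d_0=-g_0$, where $\varepsilon$ is not small. The next lemma shows that small values can be reached.

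**Lemma 8** *Let $f=\frac12(\lambda_1p^2+\lambda_2q^2)$ on $\mathbb R^2$. There is a starting point from which $\varepsilon$ can be made arbitrarily small by finitely many steps with $0<\theta<\delta$.*

**Proof.** Write $D=\operatorname{diag}(\lambda_1,\lambda_2)$. Since $\theta=\tau v^TDv$, we may prescribe $\theta$ at each step. Put $V=fU^2+u^Tx$. From (5), $\Delta f=-(1-\theta/2)s/U$ and $g^Tx=2f$, we obtain
$$\Delta V=\frac{\theta^2}{2}\Big(\frac{1}{v^TDv}-\frac{2f^+}{\|g^+\|^2}\Big). \tag{17}$$

Start close to the $p$-axis, but not on it, and take $\alpha_0=1/\lambda_1$. Then $1<\theta<\delta$. The point $x_1\ne0$ lies on the $q$-axis, and the first component $u_p$ of $u_1$ is nonzero. Hence
$$V_1=f_1u_p^2-\frac1{2\lambda_2}>-\frac1{2\lambda_2}.$$

The scaling $(x,u)\mapsto(tx,u/t)$ preserves $V$ and $\varepsilon$ and commutes with the steps. So we may normalize all states by $f=1$. Let $\mathcal R$ be the closure of the set of states reachable from $(x_1,u_1)$ by steps with $0<\theta<1$. Such steps never reach the origin, because $u^Tg^+=\theta-1\ne0$.

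Suppose $U$ is bounded on $\mathcal R$. Then $\mathcal R$ is compact and invariant under these steps, and $V$ attains a maximum $V^*>-1/(2\lambda_2)$ on it. Letting $\theta\to0$ shows that $\mathcal R$ is also forward invariant, up to scaling, under the flow
$$\dot x=u/u^TDu,\qquad \dot u=-g/\|g\|^2.$$
By (17), this flow preserves $V$.

If $u$ is parallel to $x$, then $u=-x/(2f)$ and $V=-\|x\|^2/(4f)\le-1/(2\lambda_2)$. So on the compact set $\mathcal R\cap\{V=V^*\}$, the flow rotates $x$ at a rate bounded away from zero. It therefore brings $x$ to the $q$-axis. There $2f/\|g\|^2=1/\lambda_2<1/v^TDv$, so by (17) a small step increases $V$. This contradicts the maximality of $V^*$. Hence $U=1/\varepsilon$ is unbounded. ∎

We now combine the lemmas by a shooting argument in the style of Ważewski [16].

**Theorem 9** *Let $1<\delta<2$. Let $\mathcal O_\delta$ be the set of functions in $C^2(\mathbb R^3)$ that have bounded level sets and a nondegenerate saddle point of index one with $\delta^*(\kappa)<\delta$. Give it the topology of uniform $C^2$ convergence.*

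*For every $f$ in an open and dense subset of $\mathcal O_\delta$, there are a starting point $x_0$ and scalar matrices $Q_k=\mu_kI$ such that the Assumption holds and*
$$0=\liminf_{k\to\infty}\|g_k\|<\limsup_{k\to\infty}\|g_k\|.$$

**Proof.** Take $\hat f\in\mathcal O_\delta$, normalize it by a rigid motion and an additive constant, and take $F$ from Lemma 5. It suffices to prove the conclusion for all $f$ close enough to $F$. Such an $f$ has a stationary point near the origin. After a small translation and a small change of constant, we may assume $f(0)=0$ and $g(0)=0$.

*A family of runs.* The plane $z=0$ is invariant for $F$ inside $B$. By Lemma 8 and scaling, $F$ has a run in this plane, starting at some $(p_0,q_0,0)$, whose state at some index $k_*$ is $\eta_1$-good for some $\eta_1<\eta$.

Use the scalar matrices of this run for $k<k_*$, and use (13) afterwards. Let *run $\xi$* start at $(p_0,q_0,\xi)$, where $|\xi|\le\xi_0$. For small $\xi_0$ and $\gamma$, all these runs satisfy (iii) in the first $k_*$ steps, since $\theta<\delta$ there. They are also $\eta_1$-good at index $k_*$.

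For the function $F$ and $\xi=\xi_0$, both $z$ and $u_z$ are initially positive. They stay positive until the visit ends. Indeed,
$$u_z^+=u_z+\theta\lambda_3z^+/\|g^+\|^2,$$
and $\theta>0$ in the first $k_*$ steps and whenever $|v_z|$ is small. In the remaining steps, $v_z$ changes by only $O(\varepsilon)$.

So $z$ increases, and by Lemma 6(b) the visit ends on the face $z=\eta_1$. By symmetry, the visit of run $-\xi_0$ ends on $z=-\eta_1$. For small $\gamma$, both statements also hold for $f$. From now on $f$ is fixed.

*A first boundary parameter.* Call $\xi^*$ a *boundary parameter* if run $\xi^*$ has a trapped visit for the height $\eta$, while for all nearby $\xi$ on one side of $\xi^*$ the same visit is not trapped.

By Lemma 6(c), ending on a given face is an open condition on $\xi$. Let $\xi^*$ be the least parameter whose $\eta_1$-visit does not end on the lower face. Its visit cannot end on the upper face either, so it is trapped. By Lemma 6(b), its late central states are $\eta$-good.

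A run with $\xi<\xi^*$ close to $\xi^*$ is also $\eta$-good at such an index, and later crosses $z=-\eta_1$. By (16), $|z|$ then keeps increasing, so by Lemma 6(b) it reaches $\eta$. Thus $\xi^*$ is a boundary parameter.

*The exit angle near a boundary parameter.* Let $\xi^*$ be any boundary parameter, and let $\xi\to\xi^*$ from the untrapped side. Start the visits at a common index $k_0$, at which the states are central and $\eta$-good. By Lemma 6(c), the exit face is constant. The exit angle $\Phi(\xi)$, followed continuously along the polygon, is a continuous function of $\xi$.

Let $k_1(\xi)$ be the last central index of the visit, and let $S_1$ be the length from $k_0$ to $k_1$. By Lemma 6(a), (b) and continuity,
$$S_1\to\infty,\qquad E_{k_1}\to\infty,\qquad f_{k_1}\to0. \tag{18}$$
By Lemma 6(d), the angle changes by at least $cS_1$ between $k_0$ and $k_1$.

By (16), the rest of the visit has bounded length, so $f\asymp f_{k_1}$ there by (9). At length $t$ beyond $k_1$, (15) and (16) give $\|(p,q)\|\ge c(\sqrt{f_{k_1}}+t)$. So the angle changes on this part by at most $C(1+|\log f_{k_1}|)$. Finally, (9) and Lemma 6(a) give $|\log f_{k_1}|\le C\log(2+S_1)$. These constants do not depend on $\xi$. Therefore $|\Phi(\xi)|\to\infty$.

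*The next boundary parameter.* It follows that there are compact intervals $J$, arbitrarily close to $\xi^*$, that $\Phi$ maps onto $I$ modulo $2\pi$, with endpoints going to endpoints. By (18), we can choose $J$ so that Lemma 7 applies to every $\xi\in J$. Each of these runs makes an excursion and begins a new visit.

If the new visit is not trapped, it is of exactly one of three types:

1. It ends on the face opposite to the entry face.
2. It ends on the entry face and has positive orientation.
3. It ends on the entry face and has negative orientation.

In the last two cases $v_z$ changes sign, so the orientation is defined. Each type is an open condition on $\xi$, by Lemma 6(c), (d) and the openness of horizontality. By Lemma 7, the endpoints of $J$ have types 2 and 3.

Consider the least parameter in $J$ that does not have the type of the left endpoint. By openness it has no type, so its visit is trapped. It is a new boundary parameter in the interior of $J$.

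*Conclusion.* Repeating the last two steps gives nested compact intervals $J_1\supset J_2\supset\cdots$ such that every run in $J_j$ makes at least $j$ excursions. Take $\xi\in\bigcap_jJ_j$.

After its first $k_*$ steps, this run consists of visits and excursions. So it is infinite and bounded, and it satisfies the Assumption. Infinitely many of its iterates lie in $B$ and have $|z|\ge\eta/2$, and at these $\|g_k\|\ge c\eta$. Lemma 1 gives $\liminf\|g_k\|=0$. ∎

## 5 Discussion

For $C^2$ functions with nondegenerate stationary points, Theorem 4 strengthens the result of [6] to convergence of the whole sequence. By part (b), this remains true under the weaker condition $\delta\mu/\nu_{\min}<2$, in the notation of [6].

Theorem 9 shows where such improvements must stop. Suppose the global bound $\mu$ is replaced by a bound on the curvature along each step. Then $\liminf\|g_k\|=0$ still holds for all $\delta<2$, but $\lim\|g_k\|=0$ can fail for $\delta>\delta^*$. The failure occurs on an open set of objectives, so a genericity hypothesis on $f$ cannot remove it.

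The constant 1 in Theorem 4(a) is best possible for $n\ge3$. Given $\delta\in(1,2)$, the function
$$\tfrac12(p^2+\kappa q^2-z^2)+\tfrac14z^4$$
belongs to $\mathcal O_\delta$ for large $\kappa$. So Theorem 9 gives nonconvergent runs for nearby functions, which have exactly three stationary points, all nondegenerate. Adding squares of further variables gives examples for $n>3$.

The proof uses closeness to $F$ only on a compact set. It therefore also gives polynomial examples: approximate $F$ in $C^2$ by a polynomial, and add a small multiple of a high power of $\|x\|^2$ to keep the level sets bounded.

The starting points and matrices in Theorem 9 are specially chosen, and nothing is claimed about random starting points. The borderline case $\delta=\delta^*$, the exact threshold of a saddle point when $n>3$, and degenerate stationary points are not settled here.

## References

[1] R. Fletcher, C. M. Reeves: Function minimization by conjugate gradients. *Comput. J.* 7: 149–154 (1964).

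[2] M. Al-Baali: Descent property and global convergence of the Fletcher–Reeves method with inexact line search. *IMA J. Numer. Anal.* 5: 121–124 (1985).

[3] Y. H. Dai, Y. Yuan: A nonlinear conjugate gradient method with a strong global convergence property. *SIAM J. Optim.* 10: 177–182 (1999).

[4] L. Zhang, W. Zhou, D. Li: Global convergence of a modified Fletcher–Reeves conjugate gradient method with Armijo-type line search. *Numer. Math.* 104: 561–572 (2006).

[5] J. Sun, J. Zhang: Global convergence of conjugate gradient methods without line search. *Ann. Oper. Res.* 103: 161–173 (2001).

[6] S. Du, Y. Chen: Global convergence of a modified spectral FR conjugate gradient method without line search. *Int. J. Nonlinear Sci.* (accepted 2007).

[7] C. Labat, J. Idier: Convergence of conjugate gradient methods with a closed-form stepsize formula. *J. Optim. Theory Appl.* 136: 43–60 (2008).

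[8] P.-A. Absil, R. Mahony, B. Andrews: Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.* 16: 531–547 (2005).

[9] M. J. D. Powell: Restart procedures for the conjugate gradient method. *Math. Program.* 12: 241–254 (1977).

[10] M. J. D. Powell: Nonconvex minimization calculations and the conjugate gradient method. *Lecture Notes in Math.* 1066: 122–141 (1984).

[11] Y. H. Dai: A perfect example for the BFGS method. *Math. Program.* 138: 501–530 (2013).

[12] B. Liu, Z. Wang, Z. Wen, L. Zhang, Y. Yuan: On the nonconvergence of the DFP method. arXiv:2608.21708 (2026).

[13] R. Diao: Counterexamples for BFGS-type methods under arbitrary strong Wolfe constants. arXiv:2609.09686 (2026).

[14] R. Rotman: The length of a shortest geodesic loop at a point. *J. Differential Geom.* 78: 497–519 (2008).

[15] D. V. Anosov: On generic properties of closed geodesics. *Math. USSR-Izv.* 21: 1–29 (1983).

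[16] T. Ważewski: Sur un principe topologique de l'examen de l'allure asymptotique des intégrales des équations différentielles ordinaires. *Ann. Soc. Polon. Math.* 20: 279–313 (1947).
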